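# What kurtosis determines in a mixture of Gaussian processes with affinely independent means and high-rank covariance contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña, Prieto and Rendón [10] showed that Fisher's discriminant function is an eigenfunction of a kurtosis operator. Their theorem concerns two Gaussian processes with a common covariance operator, and needs an equivariance condition on an approximate inverse of the covariance.

We consider any finite number of Gaussian processes, with arbitrary weights, whose covariance operators may be equal, proportional, partly shared or unrelated. We assume that the means are affinely independent, and that every nonzero contrast of the covariance operators has large rank relative to a known bound on the number of groups. From third and fourth cumulants and random probe functions we build an operator whose eigenfunctions with nonzero eigenvalue almost surely span Fisher's subspace.

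Our main result describes all pairs of mixtures in this class that have the same moments up to order four. Such mixtures differ only through two explicit operations. One needs two groups with equal weights and equal covariances. The other needs three groups with collinear covariances and weights in one particular ratio, approximately 0.2500 : 0.7434 : 0.0066. If neither configuration is present, four moments determine the mixture within the class, and hence its Bayes rule. Five moments always determine it within the class.

## 1 Introduction

Fourth moments are a standard tool for finding groups in unlabelled data. For multivariate mixtures with a common covariance matrix, Peña and Prieto (2001) [9] related projections of extreme kurtosis to Fisher's discriminant. Tyler et al. (2009) [14] and Peña et al. (2010) [11] obtained related results for eigenvectors of scatter and kurtosis matrices. Radojičić et al. (2021) [12] studied the efficiency of estimators based on skewness and kurtosis, and Becquart et al. (2024) [5] examined the eigenvector method for more than two groups.

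For functional data, Peña, Prieto and Rendón (2014) [10] considered two Gaussian processes with a common covariance $\sum\lambda_i\phi_i\otimes\phi_i$ and mean difference $\sum\nu_i\phi_i$. They proved that $\sum(\nu_i/\lambda_i)\phi_i$ is an eigenfunction of a standardized kurtosis operator, if the standardization satisfies an equivariance condition. Vidal et al. (2025) [16] and Vidal (2026) [15] connected this result with near-perfect classification, again for two groups with a common covariance.

Unequal covariances have been studied through the method of moments. Ge, Huang and Kakade (2015) [7] recover $k$ Gaussian components with randomly perturbed parameters from moments of orders three, four and six, in dimension at least of order $k^2$. Taveira Blomenhofer (2025) [13] proves generic identifiability using sixth moments, and shows that the moments of degree exactly four are insufficient. Améndola et al. (2018) [2], and Agostini et al. (2021) [1] for a common covariance, study when generic parameters are determined up to finitely many choices. Generic results do not decide whether a given mixture is identifiable. This matters because familiar models, with equal weights or with shared or proportional covariances, are not generic.

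In this paper we ask how far the conclusion of [10] extends. We work with mixtures of at most $g$ groups with affinely independent means, and obtain two results.

* If every nonzero covariance contrast has rank at least $4g^2$, a modified kurtosis operator with random probes almost surely recovers the number of groups and Fisher's subspace (Theorem 1). No equivariance condition is needed and no weights are excluded. The ridge discriminant, which is introduced in [10] but not covered by the theorem there, is also recovered.
* Among mixtures whose nonzero contrasts have rank at least $6g$, we give a necessary and sufficient condition for two mixtures to share their first four moments (Theorem 2). This settles at every parameter value in the class whether those moments determine the whole model. When they do, they give the Bayes rule, which need not be linear.

The rank conditions hold automatically for the usual stationary covariance families (Section 4.1).

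Several tools are borrowed. Slicing the fourth moment along two sets of directions and comparing the resulting spans is an idea of [7]. We write moments as polynomials in linear and quadratic forms, as in [13]. Lemma 3 and its use in Lemma 7 follow standard arguments on spaces of operators [6], [8]. The principle that forms of high rank behave as independent variables is familiar from commutative algebra [3]. The main new step is an analysis of the finite reflection group that preserves a quartic form attached to the mixture.

Section 2 describes the operator and Section 3 contains the proofs. Section 4 gives examples, including examples where the conclusions fail without the assumptions, and Section 5 concludes.

## 2 Description of the kurtosis operator

### 2.1 The kurtosis matrix under unequal covariances

Take two equally likely normal groups in $\mathbb R^d$, with means $\pm m$, covariances $\Sigma\pm D$ and total covariance $I$. Their kurtosis matrix is
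$$E[\|X\|^2XX^T]=(d+2)I+\operatorname{tr}(D)D+2D^2-2\|m\|^2mm^T.$$
Fisher's direction $m$ is an eigenvector only if it is also one for $\operatorname{tr}(D)D+2D^2$. Even with equal covariances, the kurtosis matrix is a multiple of $I$ when the product of the two weights is $1/6$. We therefore need a different operator from that of [10].

### 2.2 A kurtosis operator for several groups

Let $X$ take values in a real separable Hilbert space $\mathcal H$, with mean $\mu$ and covariance operator $S$, and let $Y=X-\mu$. Fix a bound $g\ge2$ on the number of groups and put $r=2(g-1)$. For probe functions $U=(u_1,\dots,u_r)$, write $Z_i=\langle Y,u_i\rangle$ and define
$$c_{ij}=E[Z_iZ_jY],$$
$$c_{ijl}=E[Z_iZ_jZ_lY]-E[Z_iZ_j]Su_l-E[Z_iZ_l]Su_j-E[Z_jZ_l]Su_i,$$
$$K_U=\sum_{i,j}c_{ij}\otimes c_{ij}+\sum_{i,j,l}c_{ijl}\otimes c_{ijl}.$$

We use two sets of probes, $U$ and $\tilde U$. All $2r$ functions are drawn independently from a centered Gaussian law with injective covariance operator. The proposed operator is
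$$K=K_U(K_U+K_{\tilde U})^+K_{\tilde U},\tag{1}$$
where $+$ denotes the Moore–Penrose inverse. This is the parallel sum of two positive semidefinite operators of finite rank. By Anderson and Duffin [4], it is positive semidefinite and its range is the intersection of their ranges.

### 2.3 Implementation of the operator

Given $n$ independent, fully observed curves, we proceed as follows.

1. **Probes.** Draw $U$ and $\tilde U$ independently of the data.
2. **Cumulants.** Replace expectations by sample means to obtain $\hat S$, $\hat K_U$ and $\hat K_{\tilde U}$.
3. **Kurtosis operator.** Evaluate (1), inverting the eigenvalues of $\hat K_U+\hat K_{\tilde U}$ above $n^{-1/4}$ and discarding the others. Let $\hat K$ be the symmetric part of the result.
4. **Projections.** For a chosen $\rho>0$, compute the leading eigenfunctions of $(\hat S+\rho I)^{-1}\hat K$.

## 3 Theoretical properties

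From now on $X\sim\sum_{j=1}^k\alpha_jN(m_j,\Sigma_j)$, with all $\alpha_j>0$. A *contrast* is an operator $\sum t_j\Sigma_j$ with $\sum t_j=0$. We call the mixture *admissible* if the following conditions hold.

**A1.** $2\le k\le g$, and $m_1,\dots,m_k$ are affinely independent.

**A2.** Every nonzero contrast has rank at least $6g$, possibly infinite.

The model of [10] is admissible, since all its contrasts vanish. Mixtures that differ only in the labels of the groups are regarded as equal. For a self-adjoint operator $Q$ we write $Q(u)=\langle u,Qu\rangle$.

### 3.1 Optimal projections for a mixture of Gaussian processes

Let $\mathcal M=\operatorname{span}\{m_j-\mu\}$. We have $S=\Sigma+B$, where $\Sigma=\sum\alpha_j\Sigma_j$ and the between-group covariance $B$ has range $\mathcal M$.

For $\rho\ge0$, let $\mathcal H_\rho$ be the completion of $\mathcal H$, modulo null vectors, under $\|u\|_\rho^2=S(u)+\rho\|u\|^2$. Since $\alpha_j\langle m_j-\mu,u\rangle^2\le S(u)$, each $b\in\mathcal M$ has a representer $R_\rho b\in\mathcal H_\rho$, defined by $\langle R_\rho b,u\rangle_\rho=\langle b,u\rangle$. For $\rho>0$ it is $(S+\rho I)^{-1}b$. Put $\mathcal F_\rho=R_\rho\mathcal M$.

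**Lemma 1** *Assume A1, and let $C$ be positive semidefinite with range $\mathcal M$. Then $R_\rho C$ extends to a positive semidefinite operator on $\mathcal H_\rho$ with rank $k-1$ and range $\mathcal F_\rho$.*

**Proof** Write $C=\sum b_i\otimes b_i$ for a basis $(b_i)$ of $\mathcal M$. Then $R_\rho Cu=\sum\langle R_\rho b_i,u\rangle_\rho R_\rho b_i$, and $R_\rho$ is injective on $\mathcal M$. □

The leading eigenfunctions of $R_\rho B$ successively maximize $B(u)/\|u\|_\rho^2$. This is an increasing function of Fisher's ratio $B(u)/(\Sigma(u)+\rho\|u\|^2)$, so $\mathcal F_\rho$ is Fisher's subspace with ridge parameter $\rho$.

For $k=2$, write $\Sigma=\sum\lambda_i\phi_i\otimes\phi_i$ and $m_1-m_2=\sum\nu_i\phi_i$. Whenever
$$\psi_\rho=\sum_i\frac{\nu_i}{\lambda_i+\rho}\phi_i$$
defines an element of $\mathcal H$, it spans $\mathcal F_\rho$, because $(S+\rho I)\psi_\rho$ is a positive multiple of $m_1-m_2$. These are the functions in Lemmas 1 and 2 of [10].

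### 3.2 The moments of the mixture

On $\mathbb R^k$ we take products entrywise and use the inner product $[f,h]=\sum\alpha_jf_jh_j$. Let $V=\mathbf 1^\perp$ and
$$\ell(u)=(\langle m_j-\mu,u\rangle)_j,\qquad q(u)=(\Sigma_j(u))_j.$$
Under A1, $\ell$ maps $\mathcal H$ onto $V$, with kernel $\mathcal M^\perp$.

Let $W$ be the span of $\mathbf 1$ and all the vectors $q(u)$, and let $P$ be the orthogonal projection onto $W$. This space records the affine relations among the covariances. In particular, $\Sigma_i=\Sigma_j$ if and only if $h_i=h_j$ for all $h\in W$.

Choose an orthonormal basis $\mathbf 1,\eta_1,\dots,\eta_p$ of $W$, and define self-adjoint operators $Q_a$ by
$$s(u):=q(u)+P(\ell(u)^2)=S(u)\mathbf 1+\sum_{a=1}^pQ_a(u)\eta_a.$$
Let $\mathcal Q$ be their span. Finally, put
$$F(f)=[f^2,f^2-3Pf^2],\qquad A(f)=[f,f^2-3Pf^2],$$
where $Pf^2$ means $P(f^2)$. Writing $\partial_h$ for the derivative in direction $h$, direct expansion gives
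$$\partial_hF(f)=4[hf,f^2-3Pf^2],\tag{2}$$
$$F(f+\tau\mathbf 1)=F(f)+4\tau A(f)-12\tau^2[f,Pf]-8\tau^3[\mathbf 1,f]-2\tau^4.\tag{3}$$

**Lemma 2**

*(a) Consider a univariate normal mixture with weights $\alpha_j$, means $f_j$ and variances $q_j$, where $q\in W$. Put $s=q+Pf^2$. Its first five moments are*
$$[\mathbf 1,f],\quad[\mathbf 1,s],\quad3[f,s]+A(f),\quad3[s,s]+F(f),\quad15[f,s^2]+\tfrac52\partial_sF(f)+A_5(f),$$
*for a quintic form $A_5$. Hence, with $f=\ell(u)$, the cumulants of $\langle X,u\rangle$ are*
$$\kappa_3(u)=3\sum_a[\eta_a,f]Q_a(u)+A(f),\qquad\kappa_4(u)=3\sum_aQ_a(u)^2+F(f),\tag{4}$$
$$\kappa_5(u)=15\sum_{a,b}[f,\eta_a\eta_b]Q_a(u)Q_b(u)+\tfrac52\sum_aQ_a(u)\partial_{\eta_a}F(f)+A_5(f).\tag{5}$$

*(b) If $\partial_hF$ vanishes on $\mathbb R^k$, then $h=0$.*

*(c) For $t\ne0$, the operator $\sum t_aQ_a$ is a nonzero contrast plus an operator with range in $\mathcal M$.*

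**Proof** For (a), substitute $q=s-Pf^2$ in the normal moments $f^2+q$, $f^3+3fq$, $f^4+6f^2q+3q^2$ and $f^5+10f^3q+15fq^2$. Then average, using $[s,Pf^2]=[s,f^2]$.

For (b), the part of (2) that is odd in $f_j$ is $4\alpha_jh_jf_j((I-3P)f^2)_j$, and $I-3P$ is invertible.

For (c), let $\eta=\sum t_a\eta_a$. Then $\sum t_aQ_a(u)=[\eta,q(u)]+[\eta,\ell(u)^2]$. The first term comes from a contrast. If it vanished identically, $\eta$ would be orthogonal to $W$ and hence zero. □

**Lemma 3** *Let $\mathcal N\subset\mathcal H$ be finite-dimensional. Suppose every nontrivial combination of the $Q_a$ has rank at least $p+\dim\mathcal N$. Then $Q_1u,\dots,Q_pu$ are linearly independent modulo $\mathcal N$ for all $u$ in a dense open set.*

**Proof** Let $\pi$ be the projection onto $\mathcal N^\perp$, and choose $u$ to maximize $\dim\pi\mathcal Qu$. Suppose $\pi Qu=0$ for a nonzero $Q\in\mathcal Q$. Then $\pi Qv\in\pi\mathcal Qu$ for every $v$, since otherwise $\pi\mathcal Q(u+\varepsilon v)$ would have larger dimension for small $\varepsilon\neq0$. Thus $\pi Q$ has rank at most $p-1$, a contradiction. The Gram determinant of the $\pi Q_au$ is therefore a nonzero polynomial in $u$. □

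### 3.3 Discriminating properties of the eigenfunctions

In this subsection we assume A1 and that nonzero contrasts have rank at least $4g^2$. We write $Uz=\sum z_iu_i$ for $z\in\mathbb R^r$.

**Lemma 4** *The following statements hold almost surely.*

*(a) The functions $Q_au_i$ and $Q_a\tilde u_i$ are jointly linearly independent modulo $\mathcal M$.*

*(b) Suppose $\sum_aL_a(z)Q_a(Uz)+C(\ell(Uz))=0$ for all $z$, where the $L_a$ are linear forms and $C$ is a cubic form on $V$. Then all $L_a$ and $C$ vanish. The same holds for $\tilde U$.*

**Proof** Each statement says that a matrix with entries polynomial in the probes has full rank. A nonzero continuous polynomial vanishes only on a null set for our Gaussian law. Indeed, its leading homogeneous part is nonzero at some finite combination of covariance eigenfunctions. On each line in that direction it has finitely many zeros, and the conditional laws on these lines have densities. It is thus enough to satisfy each statement for one choice of probes.

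By Lemma 2(c), nontrivial combinations of the $Q_a$ have rank at least $4g^2-(g-1)\ge(g-1)+2pr$. Applying Lemma 3 successively $2r$ times gives probes satisfying (a).

At such probes, the map $U\mapsto(\ell(u_i),\langle u_i,Q_au_j\rangle)_{i\le j,\,a}$ has surjective derivative. This is because, for perturbations $\dot u_i$, the values $\ell(\dot u_i)\in V$ and $\langle\dot u_i,Q_au_j\rangle$ can be prescribed freely. The image of the map therefore has interior points.

Statement (b) is a full-rank condition on these data. It holds when $\ell(Uz)$ has coordinates $z_1,\dots,z_{k-1}$ and $Q_a(Uz)=z_{k-1+a}^2$, since all the monomials involved are then distinct. Hence it holds on a dense set of data, and this set meets the image. □

**Lemma 5** *Almost surely, the range of $K_U$ is $\mathcal M+\operatorname{span}\{Q_au_i\}$.*

**Proof** A function $v$ lies in $\ker K_U$ if and only if $\partial_v\kappa_3$ and $\partial_v\kappa_4$ vanish on the span of the probes. With $h=\ell(v)$, (4) gives
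$$\partial_v\kappa_4(u)=12\sum_a\langle v,Q_au\rangle Q_a(u)+\partial_hF(\ell(u)),$$
$$\partial_v\kappa_3(u)=3\sum_a[\eta_a,h]Q_a(u)+6\sum_a[\eta_a,\ell(u)]\langle v,Q_au\rangle+\partial_hA(\ell(u)).$$
Both vanish there if $v$ is orthogonal to the stated space.

Conversely, let $v\in\ker K_U$. Lemma 4(b), applied to the first expression, gives $\langle v,Q_au_i\rangle=0$ and $\partial_hF=0$ on $V$. Multiply the second expression by a nonzero linear form in $\ell(u)$ and apply the lemma again. We obtain $Ph=0$ and $\partial_hA=0$ on $V$. By (3), $\partial_hF$ vanishes on all of $\mathbb R^k$. Lemma 2(b) gives $h=0$, that is, $v\perp\mathcal M$. □

**Theorem 1** *Assume A1 and that every nonzero contrast has rank at least $4g^2$. For almost every choice of probes, the following hold.*

*(a) For every $\rho\ge0$, the operator $R_\rho K$ on $\mathcal H_\rho$ has exactly $k-1$ nonzero eigenvalues, counted with multiplicity. They are positive, and their eigenfunctions span $\mathcal F_\rho$.*

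*(b) In operator norm, $\hat K-K=O_P(n^{-1/2})$, and $(\hat S+\rho I)^{-1}\hat K-R_\rho K=O_P(n^{-1/2})$ for fixed $\rho>0$. With probability tending to one, exactly $k-1$ eigenvalues of $\hat K$ exceed $n^{-1/4}$.*

**Proof** By Lemmas 4(a) and 5, the ranges of $K_U$ and $K_{\tilde U}$ intersect in $\mathcal M$. So $K$ has range $\mathcal M$, and Lemma 1 gives (a).

The estimates $\hat S$, $\hat K_U$ and $\hat K_{\tilde U}$ are polynomials in sample means of square-integrable Hilbert-valued variables. Their errors are thus $O_P(n^{-1/2})$. Let $C=K_U+K_{\tilde U}$, which has finite rank. With probability tending to one, the truncated inverse of $\hat C$ equals $(2\pi i)^{-1}\oint z^{-1}(z-\hat C)^{-1}dz$, along a fixed contour enclosing the positive spectrum of $C$ but not zero. By the resolvent identity it differs from $C^+$ by $O_P(n^{-1/2})$. This gives the two rates, and Weyl's inequality gives the last claim. □

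### 3.4 Two operations that preserve four moments

We now ask whether the same moments determine the whole mixture. There are two obstacles.

**Splitting.** Two groups are *twins* if they have equal weights and equal covariances. To *split* a group with weight, mean and covariance $(w,m,C)$ along $d\in\mathcal H$ is to replace it by the twins
$$\big(w/2,\ m\pm w^{-1/4}d,\ C-w^{-1/2}d\otimes d\big).$$
Since $\cosh(t)e^{-t^2/2}=1-t^4/12+O(t^6)$, this preserves the first three moments of $\langle X,u\rangle$. It changes the fourth and fifth by
$$-2\langle d,u\rangle^4\quad\text{and}\quad-10\langle d,u\rangle^4\langle m,u\rangle.\tag{6}$$
The fourth moment thus does not record which group was split.

Two collections of groups differ by a *redistribution of splits* if both arise from one collection by splitting distinct groups along the same functions $d_1,\dots,d_t$. The assignment of these functions to groups may differ.

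**Conjugation.** Let $c=(7-\sqrt{17})/16$, the smaller root of $8c^2-7c+1=0$, and put
$$e^0=\Big(\sqrt c,\ \frac{\sqrt{1-2c}+\sqrt c}{\sqrt2},\ \frac{\sqrt{1-2c}-\sqrt c}{\sqrt2}\Big),\qquad\theta^0=\Big(\frac{2c(1-2c)}{(1-c)^2},\,2,\,2\Big).$$
The vector $e^0$ has unit length. Three groups form an *exceptional triple* if their covariances are not all equal and, in some order,
$$\alpha_i\propto(e_i^0)^4/\theta_i^0,\qquad\Sigma_1=\sum_{i=1}^3(e_i^0)^2\Sigma_i.$$
Numerically, the weights are in the ratio $0.2500:0.7434:0.0066$, and $\Sigma_1\approx0.914\,\Sigma_2+0.086\,\Sigma_3$.

On $\mathbb R^3$ use the coordinates $x_i=e_i^0f_i$ and
$$y=\big(x_1,\ (x_2+x_3)/\sqrt2,\ (x_2-x_3)/\sqrt2\big).\tag{7}$$
Let $T_0$ be the linear map of $f$ that exchanges $y_1$ and $y_3$. It fixes $\mathbf 1$, whose $y$-coordinates are $(\sqrt c,\sqrt{1-2c},\sqrt c)$.

Let $f$ and $q$ be the means and variances of the three groups projected on $u$. The *conjugate* triple has the same weights, and its projected means and variances are
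$$f'=T_0f,\qquad q'=T_0^*(q+Pf^2)-P(T_0f)^2.\tag{8}$$
Here $P$ and the adjoint are those of the triple, regarded as a mixture by itself. Both operations are allowed only when the resulting covariances are positive semidefinite.

We need one matrix computation. Put
$$M=\begin{pmatrix}1/2&3/2\\3/2&1/2\end{pmatrix},\qquad\text{so that}\qquad\sum y_i^4=(x^2)^T\operatorname{diag}(1,M)\,x^2.$$
For $\Theta=\operatorname{diag}(\theta_1,2,2)$ and $\omega=(-\sqrt{1-2t},\sqrt t,\sqrt t)^T$ with $0<t<1/2$, consider the equation
$$\Theta^{1/2}\{\operatorname{diag}(1,M)+b\mathbf 1\mathbf 1^T\}\Theta^{1/2}=-2I+3\omega\omega^T.\tag{9}$$
Entries $(2,2)$ and $(2,3)$ both say $b=-\frac32(1-t)$. Entry $(1,2)$ then says $\theta_1=2t(1-2t)/(1-t)^2$. Entry $(1,1)$ becomes $t(1-2t)(3t-1)=(1-6t)(1-t)^2$, which is $8t^2-7t+1=0$. So (9) holds exactly when
$$t=c,\qquad b=-\tfrac32(1-c),\qquad\theta_1=\theta_1^0.$$
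In that case $\Theta^{-1/2}\omega$ is proportional to $(c-1,c,c)$.

For any mixture, let $N=\operatorname{diag}(\sqrt\alpha)(I-3P)\operatorname{diag}(\sqrt\alpha)^{-1}$. Then
$$F(f)=(\sqrt\alpha f^2)^TN(\sqrt\alpha f^2).\tag{10}$$
The matrix $N$ is symmetric, with eigenvalues in $\{1,-2\}$. Its eigenspace for $-2$ is $\sqrt\alpha\,W$, which contains $\sqrt\alpha$.

**Lemma 6** *Conjugation preserves moments up to order four. The value of $q'$ in (8) is unchanged if a constant is added to $f$.*

**Proof** For an exceptional triple, $W$ is the plane $h_1=\sum(e_i^0)^2h_i$. Hence $\sqrt\alpha\,W=\omega^\perp$ with $t=c$, and $N=-2I+3\omega\omega^T$. By (9) and (10), $F$ is a multiple of $\sum y_i^4-\frac32(1-c)|y|^4$. Thus $F\circ T_0=F$.

By (3), $T_0$ also preserves $A$, $[f,Pf]$ and $[\mathbf 1,f]$. As $T_0^2=I$, we have $T_0^*P=PT_0$ and $T_0^*\mathbf 1=\mathbf 1$, which give the second claim. They also show that $s'=T_0^*s$ belongs to $W$, and that
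$$[\mathbf 1,s']=[\mathbf 1,s],\qquad[f',s']=[f,s],\qquad[s',s']=[s,s].$$
Lemma 2(a) gives the first claim. □

### 3.5 The symmetries of the quartic form

We first reduce the problem to $k$ dimensions. Primes refer to a second mixture.

**Lemma 7** *Let two admissible mixtures have the same moments up to order four. Then $k=k'$, and there is an invertible linear map $T$ such that*
$$T\mathbf 1=\mathbf 1,\qquad\ell'=T\ell,\qquad F'\circ T=F,\qquad[s'(u),Tf]'=[s(u),f]\quad\text{for all }u,f.$$
*If the fifth moments also agree, then $TW=W'$.*

**Proof** By Lemma 2(c), nontrivial combinations of the $Q_a$ have rank above $5g$. This suffices for each use of Lemma 3 below.

Polarize (4). The operator $\kappa_4(u,v,\cdot,\cdot)$ equals $\sum\langle v,Q_au\rangle Q_a$ plus an operator with range in $\mathcal M+\mathcal Qu+\mathcal Qv$. Suppose $v\perp\mathcal Qu$, and compare the expressions for the two mixtures. The contrast part of $\sum\langle v,Q'_au\rangle Q'_a$ then has rank at most $6(g-1)$. By A2 and Lemma 2(c), $v\perp\mathcal Q'u$. Hence $\mathcal Q'u\subset\mathcal Qu$ for every $u$.

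Choose $u_0$ with the $Q_au_0$ independent. Given $Q'\in\mathcal Q'$, subtract an element of $\mathcal Q$ to obtain an operator $D$ with $Du_0=0$. By Lemma 3, $\mathcal Qv\cap\mathcal Qu_0=\{0\}$ for a dense set of $v$. For such $v$ we have $Dv\in\mathcal Qv$, and also $Dv=D(u_0+v)=Q(u_0+v)$ for some $Q\in\mathcal Q$. Thus $Qu_0=0$, so $Q=0$ and $Dv=0$. It follows that $D=0$. By symmetry, $\mathcal Q=\mathcal Q'$.

Let $\pi$ be the projection onto $\mathcal M+\mathcal M'$. By Lemma 3, the map $u\mapsto(\pi u,Q_1(u),\dots,Q_p(u))$ has surjective derivative somewhere. We may therefore compare coefficients in (4) and (5), treating its components as independent variables.

The terms of $\kappa_4$ that are quadratic in the $Q_a$ show that the bases $(Q_a)$ and $(Q'_a)$ differ by an orthogonal matrix. After changing the basis $(\eta'_a)$, we have $Q_a=Q'_a$. The other terms of (4) give
$$[\eta_a,\ell]=[\eta'_a,\ell']',\qquad A\circ\ell=A'\circ\ell',\qquad F\circ\ell=F'\circ\ell'.$$
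By (3), $F(\ell(u)+\tau\mathbf 1)=F'(\ell'(u)+\tau\mathbf 1)$. Lemma 2(b) then gives $\ker\ell=\ker\ell'$. So $T(\ell(u)+\tau\mathbf 1)=\ell'(u)+\tau\mathbf 1$ defines the required map.

Suppose the fifth moments agree, and identify $f$ with $Tf$. By (5), $[f,\eta_a\eta_b]$ and $\partial_{\eta_a}F(f)$ are the same for both mixtures when $f\in V$. So are
$$\partial_{\eta_a}A(f)=-6\sum_b[f,\eta_a\eta_b][f,\eta_b]\qquad\text{and}\qquad\partial_{\eta_a}[f,Pf]=2[f,\eta_a].$$
Equation (3) and Lemma 2(b) now give $T\eta_a=\eta'_a$. □

Let $\Gamma$ be the group of invertible linear maps of $\mathbb R^k$ that preserve $F$. It contains all changes of sign of the coordinates.

**Lemma 8** *The group $\Gamma$ is finite.*

**Proof** A real algebraic group has finitely many components, so it suffices to show that the Lie algebra is zero. By (10), an element $L$ of the Lie algebra satisfies
$$\sum_{i,j}L_{ij}f_if_j\sqrt{\alpha_i}\,(N\sqrt\alpha f^2)_i=0.$$
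For $i\ne j$, take the part that is odd in both $f_i$ and $f_j$. The rows of $N$ are independent, so $L_{ij}=L_{ji}=0$. The remaining identity says $LN+NL=0$. No two eigenvalues of $N$ have sum zero, so $L=0$. □

By averaging, fix a $\Gamma$-invariant inner product on $\mathbb R^k$. The coordinate axes are orthogonal for it, because sign changes are isometries. We thus have orthonormal coordinates $x_i=e_if_i$, where $e_i\ne0$ and the signs of the $e_i$ may be chosen freely. In these coordinates $\mathbf 1$ is the vector $e$. Write
$$F=\sum_{i,j}G_{ij}x_i^2x_j^2,\qquad\theta_i=e_i^4/\alpha_i,\qquad\Theta=\operatorname{diag}(\theta),$$
with $G$ symmetric. Then $N=\Theta^{1/2}G\Theta^{1/2}$, and $N^2+N=2I$ becomes
$$G\Theta G+G=2\Theta^{-1}.\tag{11}$$

Call an index set $J$ *uniform* if, for each $j\notin J$, the entry $G_{ij}$ is the same for all $i\in J$. Call it *isolated* if all these entries vanish. In the isolated case $N_{JJ}$ has eigenvalues in $\{1,-2\}$ and $N_{JJ}\sqrt{\alpha_J}=-2\sqrt{\alpha_J}$. In particular, the indicator of $J$ then belongs to $W$.

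**Lemma 9**

*(a) If $J$ is uniform and not isolated, the entries of $G_{JJ}\theta_J$ are equal.*

*(b) Let $\{i,j\}$ be uniform, with $G_{ii}=G_{jj}$, and put $\beta=G_{ii}-G_{ij}$. Then $\beta\neq0$. If the pair is not isolated, or if $G_{ij}=3G_{ii}$, then $\theta_i=\theta_j$.*

*(c) If a pair as in (b) has $\theta_i=\theta_j$, then $\beta\theta_i\in\{1,-2\}$. If also $\beta>0$, the two groups are twins and $|e_i|=|e_j|$.*

**Proof** For (a), take $j\notin J$ with $G_{ij}\neq0$ for $i\in J$. Entry $(i,j)$ of (11) says that $G_{ij}(G_{JJ}\theta_J)_i$ equals a quantity that does not depend on $i$.

For (b), let $z$ have entries $1,-1$ at $i,j$ and zeros elsewhere. Then $Gz=\beta z$, so $\beta\ne0$. If the pair is not isolated, (a) gives $\beta(\theta_i-\theta_j)=0$. If it is isolated and $G_{ij}=3G_{ii}$, its block of $N$ has negative determinant, and so has eigenvalues $1$ and $-2$. The trace and determinant give $G_{ii}(\theta_i+\theta_j)=-1$ and $4G_{ii}^2\theta_i\theta_j=1$. Hence $\theta_i=\theta_j$.

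For (c), we have $Nz=\beta\theta_iz$. If $\beta>0$, then $z$ is orthogonal to $\sqrt\alpha\,W$. This gives $\alpha_i=\alpha_j$ and $\Sigma_i=\Sigma_j$, and then $e_i^4=e_j^4$. □

A *cell* is a single group or a pair of twins. Its *cell coordinates* are $x_i$ in the first case and $(x_i\pm x_j)/\sqrt2$ in the second. The next lemma restricts the reflections in $\Gamma$.

**Lemma 10** *Let $\zeta$ be a unit vector, in the coordinates $x$, whose orthogonal reflection belongs to $\Gamma$. Its support $J$ is uniform and has at most four elements. If $J=\{i,j\}$, then $\zeta_i^2=\zeta_j^2=1/2$ and $G_{ii}=G_{jj}$. If $|J|\ge3$, one of the following cases holds.*

*(Regular case.) The set $J$ is the union of two cells. Some element of $W$ is positive on one cell, negative on the other and zero elsewhere. In the cell coordinates $y$,*
$$F|_{\mathbb R^J}=\gamma\sum y_i^4+b|y|^4\tag{12}$$
*with $\gamma<0$, and $\gamma\theta_i=-1$ for each member of a pair of twins in $J$.*

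*(Exceptional case.) After relabelling, $J=\{1,2,3\}$, and $J$ is isolated. Equation (12) holds in the coordinates (7), with $\gamma>0$ and $b=-\frac32(1-c)\gamma$. Moreover,*
$$\gamma\theta_J=\theta^0,\qquad e_1^2=c|e_J|^2,\qquad W\cap\mathbb R^J=\Big\{h:\ c\sum_{i\in J}e_i^2h_i=e_1^2h_1\Big\}.$$

**Proof** Suppose $0<|\zeta_i|<1$. Composing the reflection with the $i$th sign change gives a plane rotation through $2\arccos|\zeta_i|$. Along the rotations of that plane, $F$ is a trigonometric polynomial of degree at most four. Invariance under a rotation of order five or more would make it invariant under all of them, contradicting Lemma 8. The order is therefore three or four, and $\zeta_i^2\in\{1/4,1/2\}$.

For $|J|>1$, the squared nonzero entries of $\zeta$ are consequently
$$(\tfrac12,\tfrac12),\qquad(\tfrac12,\tfrac14,\tfrac14)\qquad\text{or}\qquad(\tfrac14,\tfrac14,\tfrac14,\tfrac14).$$

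The cubic $\frac14\partial_\zeta F=\sum\zeta_iG_{ij}x_ix_j^2$ vanishes on $\zeta^\perp$, so it is divisible by $\zeta\cdot x$. The coefficients of $x_j^2$ for $j\notin J$ show that $J$ is uniform. On $\mathbb R^J$, write the quotient as $\sum G_{ii}x_i^2+\sum_{i<j}d_{ij}\zeta_i\zeta_jx_ix_j$, with $d_{ij}=d_{ji}$. Comparing coefficients gives, for distinct indices in $J$,
$$G_{ij}=G_{jj}+d_{ij}\zeta_j^2,\qquad d_{ij}+d_{jl}+d_{il}=0.\tag{13}$$
The statement for $|J|=2$ follows from the symmetry of $G$.

*Four indices.* By (13), the diagonal of $G_{JJ}$ is constant, and $d_{12}=d_{34}$, $d_{13}=d_{24}$, $d_{14}=d_{23}$, with $d_{12}+d_{13}+d_{14}=0$. So $\mathbf 1$ is an eigenvector of $G_{JJ}$. The three vectors
$$(1,1,-1,-1),\qquad(1,-1,1,-1),\qquad(1,-1,-1,1),$$
extended by zeros, are eigenvectors of $G$. Their eigenvalues are nonzero and have sum zero.

We claim that $\theta$ is constant on $J$. If $J$ is not isolated, this follows from Lemma 9(a). If it is isolated, let $a_+$ and $a_-$ be the averages of $\theta_i$ and $1/\theta_i$ over $J$. By (11), each of the three eigenvalues solves $a_+\lambda^2+\lambda=2a_-$. As their sum is zero, they are $\lambda,\lambda,-2\lambda$ for some $\lambda$. The sum of the two roots gives $\lambda=1/a_+$, and then $a_+a_-=1$. Equality of the arithmetic and harmonic means proves the claim.

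The corresponding eigenvalues of $N$ have sum zero, so after relabelling they are $-2,1,1$. With $\gamma=-1/\theta_1$, this means
$$G_{JJ}=\gamma\operatorname{diag}(M,M)+b\mathbf 1\mathbf 1^T$$
for some $b$. By Lemma 9(c), $\{1,2\}$ and $\{3,4\}$ are twins. The eigenvector for $-2$ supplies the required element of $W$, and we are in the regular case.

*Three indices.* Take $\zeta_1^2=1/2$. Equations (13) give $G_{22}=G_{33}$, $d_{12}=d_{13}=4(G_{22}-G_{11})$ and $d_{23}=-2d_{12}$. With $\gamma=-d_{12}/2$ and $b=G_{12}$, this is
$$G_{JJ}=\gamma\operatorname{diag}(1,M)+b\mathbf 1\mathbf 1^T.$$
The pair $\{2,3\}$ is uniform, with $\beta=-\gamma$. If it is isolated, then $b=0$ and $G_{23}=3G_{22}$. In either case Lemma 9 gives $\theta_2=\theta_3$ and $\gamma\theta_2\in\{-1,2\}$.

Whenever $\theta_1=2\theta_2$, the vector $(\sqrt2,-1,-1)$, extended by zeros, is an eigenvector of $N$ with eigenvalue $2\gamma\theta_2$. This forces $\gamma\theta_2=-1$ and gives the regular case. If $J$ is not isolated, Lemma 9(a) gives $\theta_1=2\theta_2$. We may therefore assume that $J$ is isolated.

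Suppose $\gamma\theta_2=-1$. Then $N_{JJ}$ has eigenvalue $1$ on $(0,1,-1)$ and $-2$ on $\sqrt{\alpha_J}$. If the third eigenvalue were $1$, we would have $N_{JJ}=I-3\omega\omega^T$ for a positive unit vector $\omega$. Then $N_{12}<0$ would give $b<0$, while $N_{23}=-\frac32+b\theta_2>-\frac32$ would give $b>0$. So the third eigenvalue is $-2$. It follows that $N_{12}=0$ and $N_{11}=-2$. Hence $b=0$ and $\theta_1=2\theta_2$, which is again the regular case.

Finally suppose $\gamma\theta_2=2$. Both $(0,1,-1)$ and $\sqrt{\alpha_J}$ now have eigenvalue $-2$. We cannot have $N_{JJ}=-2I$, since then $b=0$ and $N_{11}=\gamma\theta_1>0$. Thus $N_{JJ}=-2I+3\omega\omega^T$, with $\omega$ a unit vector orthogonal to both. This is equation (9) for $\gamma\theta_J$ and $b/\gamma$. Its solution gives the stated $b$, $\theta_J$ and $W\cap\mathbb R^J$. As the indicator of $J$ lies in $W$, we obtain $e_1^2=c|e_J|^2$. □

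### 3.6 Mixtures with the same four moments

We can now prove the main result.

**Theorem 2** *Let $X$ and $X'$ be mixtures of Gaussian processes that both satisfy A1 and A2.*

*(a) They have the same moments up to order four if and only if $X'$ is obtained from $X$ by conjugating some disjoint exceptional triples and redistributing splits among the remaining groups. Either operation may be absent.*

*(b) Suppose that $X$ has neither twins nor an exceptional triple, or that all its covariance operators are equal. Then equality of the moments up to order four implies that the two mixtures have the same number of groups, weights, means and covariance operators.*

*(c) Equality of the moments up to order five always implies this conclusion.*

**Proof** Sufficiency in (a) follows from (6) and Lemma 6.

For necessity, take $T$ from Lemma 7 and regard $f'=Tf$ as a second coordinate system on $\mathbb R^k$. The form $F$, the vector $\mathbf 1$, the map $\ell$ and the functionals $[s(u),\cdot]$ are common to both mixtures. By (3), so is $[\mathbf 1,\cdot]$.

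The sign changes of both systems belong to $\Gamma$. We thus have two orthonormal coordinate systems, $x$ and $x'$, for one invariant inner product. Lemma 10 applies to the axes of each system, written in the other. Decompose the orthogonal matrix relating the two systems into indecomposable blocks, after permuting its rows and columns. We examine these blocks in turn.

* **No block has size two.** In such a block we may take $x'_{1,2}=(x_1\pm x_2)/\sqrt2$. The pair is uniform in both systems, and isolated in both or in neither. Substitution gives
$$G'_{11}=(G_{11}+G_{12})/2,\qquad G'_{12}=(3G_{11}-G_{12})/2.$$
Hence $\beta'=-\beta$, and by symmetry we may assume $\beta>0$.

  If the pair is isolated, its block of $N$ has eigenvalues $1$ and $-2$, and so $G_{11}<0$. The block of $G'$ has eigenvalues $2G_{11}$ and $-\beta$, both negative. The block of $N'$ is therefore $-2I$, which gives $G'_{12}=0$ and $G_{12}=3G_{11}$.

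  Whether or not the pair is isolated, Lemma 9 now gives $|e_1|=|e_2|$. One of the primed coordinates of $\mathbf 1$ then vanishes, which is impossible.

* **Blocks with an exceptional support.** Suppose a primed axis $\zeta$ has exceptional support $J$. Suppose the support $J_1$ of another primed axis meets both $J$ and its complement. Since $J_1$ is uniform, $J$ is isolated and $G_{12}=G_{13}\ne0$, we must have $J\subset J_1$. Then $|J_1|=4$, and a group in $J$ has a twin outside $J$. This is impossible, because the indicator of $J$ lies in $W$. So $J$ is a whole block.

  By (12), the maximizers of $F$ on the unit sphere of $\mathbb R^J$ lie on the three $y$-axes. Every orthogonal symmetry of $F$ on this space is therefore a signed permutation of $y$. We may take $\zeta=(1,1,0)/\sqrt2$ in these coordinates. The other two primed axes are orthogonal to $\zeta$ and define such symmetries, so the primed coordinates are $y_3$ and $(y_2\pm y_1)/\sqrt2$.

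  Apply Lemma 10 in the primed system to the $x_2$-axis. As $\gamma>0$, the exceptional case holds there too. Thus the $y$-coordinates of $e_J$ are, up to signs, $|e_J|(\sqrt c,\sqrt{1-2c},\sqrt c)$. Changing those signs only permutes the axes within each system, so we take them positive.

  Both sets of three groups are therefore exceptional triples with the same weights, and $T=T_0$ on the block. The last identity of Lemma 7 gives $s'=T_0^*s$ there, which is (8). The triples are conjugate.

* **The other blocks of size at least three.** In such a block all supports of size at least three are regular, in both systems. A support of size two is contained in a larger support. Indeed, some other primed axis involves one of its two indices, hence both by orthogonality, and there is no block of size two. So the regular supports cover and connect the block.

  By the element of $W$ in Lemma 10, each of their cells is a complete class of groups with equal covariance. Two cells are thus equal or disjoint. By (12) and uniformity, $F$ is invariant under signed permutations of the cell coordinates within each regular support. These generate all signed permutations of the cell coordinates of the block.

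  Consequently (12) holds on the whole block, with one value $\gamma<0$. The same is true in the primed system. The cell axes are the directions that minimize $F$ on the unit sphere of the block. The two systems therefore have the same cell coordinates, up to order and sign, and the same $\gamma$.

* **Merging the twins.** Consider the cells just found, and count each block of size one as a further cell. For twins $i,j$, put $\bar f=(f_i+f_j)/2$ and $\delta=(f_i-f_j)/2$. For a single group $i$, put $\bar f=f_i$ and $\delta=0$. Let $\chi$ be the indicator of the cell and $w=[\mathbf 1,\chi]$ its weight.

  Since twins have $|e_i|=|e_j|$, the cell coordinates that do not vanish at $\mathbf 1$ are multiples of the functionals $\bar f$. The normalization $\bar f(\mathbf 1)=1$ determines $\bar f$, and $\chi$ is the projection of $\mathbf 1$ onto the corresponding axis. The cells of the two mixtures thus correspond one to one, with the same $\bar f$, $\chi$ and $w$.

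  Merge each cell into one Gaussian group with the cell's weight, mean and total covariance. At $f=\ell(u)$, its centered projected mean is $\bar f$, and its projected variance is
$$q_i(u)+\delta^2=[s(u),\chi]/w+\delta^2-(Pf^2)_i.$$
By (2),
$$\partial_\chi F(f)=4w\bar f\,\{\bar f^2+3\delta^2-3(Pf^2)_i\}.$$
Hence $\delta^2-(Pf^2)_i$ is also common to the two mixtures, and their merged groups coincide.

  Each remaining cell coordinate has the form $y=\pm\sqrt2e_i\delta$. Since $\gamma\theta_i=-1$, we have $\gamma y^4=-2w\delta^4$. The functionals $\pm w^{1/4}\delta$ therefore form the same list for both mixtures. Composed with $\ell$, they give the functions along which the merged groups are split. This proves (a).

* **Uniqueness.** The first case of (b) follows from (a). If all covariances are equal, $W$ consists of constants. Both cases of Lemma 10 require a nonconstant element of $W$, so all blocks have size one and the mixtures coincide.

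  For (c), Lemma 7 says that $W$ is the same subspace in both systems. On an exceptional block, the two subspaces are
$$y_1=\sqrt c\,L(y)\qquad\text{and}\qquad y_3=\sqrt c\,L(y),$$
where $L(y)=\sqrt c\,y_1+\sqrt{1-2c}\,y_2+\sqrt c\,y_3$. These planes differ, so there is no exceptional block.

  Let $m_{(i)}$ and $m'_{(i)}$ be the means of the merged groups that are split along $d_i$ in the two mixtures. By (6),
$$\sum_i\langle d_i,u\rangle^4\langle m_{(i)}-m'_{(i)},u\rangle=0.$$
The $d_i$ are linearly independent by A1. No monomial of degree five is divisible by the fourth powers of two different variables, so $m_{(i)}=m'_{(i)}$ for every $i$. The merged groups have distinct means, so the two assignments agree. □

## 4 Worked examples

The examples in this section are exact calculations.

### 4.1 Models that satisfy the rank condition

The rank conditions hold for equal covariances, and for multiples of one operator of infinite rank.

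They also hold in $L^2[0,1]$ whenever each group has a stationary kernel $\varphi_j(s-t)$, with $\varphi_j$ continuous, real-analytic on $(0,\infty)$ and tending to zero at infinity. This includes any combination of squared exponential, Matérn and rational quadratic kernels.

To see this, suppose a contrast with kernel $\varphi(s-t)$ has finite rank. Its range equals the image of the smooth functions with compact support in $(0,1)$, so it is closed under differentiation. It thus consists of exponential polynomials, and by approximation it contains $\varphi(\cdot-1/2)$. By analyticity on each half-line, $\varphi$ is an exponential polynomial on $\mathbb R$. As it tends to zero at both ends, it vanishes. For these models only A1 has to be assumed.

### 4.2 Both ambiguities occur

Let $\Sigma$ have infinite rank, and let $d$ and $m_1-m_2$ be linearly independent. Start from the two groups $(1/2,\,m_j,\,j\Sigma+\sqrt2\,d\otimes d)$, $j=1,2$. Splitting either one along $d$ gives two different admissible mixtures with the same four moments.

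For conjugation, take the exceptional weights and three affinely independent means. Let $\Pi$ be the projection onto $\mathcal M$. Put $\Sigma_2=\Sigma+\lambda\Pi$ and $\Sigma_3=(1+\varepsilon)\Sigma+\lambda\Pi$, and let $\Sigma_1$ be the prescribed convex combination. For small $\varepsilon>0$ and large $\lambda$, the covariances in (8) are positive semidefinite. Their nonzero contrasts are nonzero multiples of $\Sigma$ plus operators of finite rank. Both triples are thus admissible, and they differ because $T_0$ is not a permutation.

### 4.3 The role of the assumptions

*Three moments are not enough.* A single Gaussian group split along $d$ is admissible. Its first three moments do not depend on $d$, although Fisher's subspace does.

*Affine independence cannot be dropped.* Take weights $1/6,2/3,1/6$, means $-\sqrt3d,0,\sqrt3d$ and common covariance $C-d\otimes d$. For every feasible $d$, the first five moments are those of $N(0,C)$.

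*The rank condition cannot be dropped.* Let $x,y,t$ be three orthonormal coordinates of $u$, and put $D=x^2-(y^2+t^2)/3$. Take weights $(1/4,1/4,1/2)$ and
$$\ell=(x+y,\,x-y,\,-x),\qquad q=C(u)\mathbf 1+(D+y^2)(1,1,-1)-\ell^2,$$
with $C$ large enough to make $q$ nonnegative. The mixture has mean zero, covariance $C$, and
$$\kappa_3=3xD,\qquad\kappa_4=3D^2-2x^4-2y^2t^2.$$
Exchanging $y$ and $t$ in the construction, with $C$ fixed, preserves these moments and changes $\mathcal M$. So for three groups satisfying only A1, four moments need not determine even Fisher's subspace.

## 5 Conclusions

The link between kurtosis and optimal discrimination found in [10] extends to several Gaussian processes with unequal covariances, provided the means are affinely independent and nonzero covariance contrasts have large rank. In this class a modified kurtosis operator recovers Fisher's subspace for all weights. Four moments determine the mixture up to redistributions of splits and conjugations of exceptional triples, and the fifth moment removes both ambiguities.

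Theorem 2 concerns population moments and compares admissible mixtures only. The rate in Theorem 1 holds for a fixed mixture and is not uniform over the class. We do not claim that the rank bounds $4g^2$ and $6g$ are the smallest possible.
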